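\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}

\title{The Sharp Detection Boundary for Monotone Trend,\\ Attained by a Permutation Test in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best asymptotic power that a test can guarantee against monotone trends, with no restriction on their shape or growth. Consider all nondecreasing mean vectors of length $n$ whose centered sum of squares is at least $\rho\sqrt{\log n}$. In standard Gaussian white noise, the maximin power at level $\alpha$ tends to $\Phi(\kappa\rho-z_{1-\alpha})$, where $\kappa=1.336\ldots$ is explicit. Bartholomew's likelihood ratio test does not attain this limit: its efficiency is about $43\%$. We then construct a permutation test for stationary noise of unknown law. It is exact under exchangeability, and asymptotically valid under mixing and smoothness conditions with only a logarithmic moment. Its power is asymptotically at least $\Phi(\kappa\II\rho-z_{1-\alpha})$, uniformly over the same trends, where $\II$ is the Fisher information for location of the noise process. For ARMA noise with smooth, possibly heavy-tailed innovations, no test can guarantee more, even if the law of the noise is known.
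\end{abstract}

\section{Introduction}

One of the first questions asked of a time series is whether it drifts upward. Usually there is no reason to expect the drift to have a particular form. This leads to the model
\begin{equation}\label{model}
Y_i=X_i+\lambda_i,\qquad \lambda_1\le\dots\le\lambda_n,
\end{equation}
in which $\{X_i\}$ is stationary and only the $Y_i$ are observed, and to the null hypothesis
\[
H_0:\lambda_1=\dots=\lambda_n .
\]
We measure the size of a trend by $D(\lambda)=\sum_{i=1}^n(\lambda_i-\bar\lambda)^2$.

Romano and Tirlea \cite{RT} show that permuting a studentized least squares slope gives a test of $H_0$ which is exact for i.i.d.\ noise and asymptotically valid for mixing noise. They regard an arbitrary monotone trend as the more natural alternative. However, their Example 4.1 shows that a rapidly growing trend makes the permutation distribution degenerate, and that studentization does not help. They therefore restrict attention to trends $g(i/n)$ with $g$ continuous. This leaves two questions. How well can any test detect an unrestricted monotone trend? Can a permutation test do as well?

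The first question is an old one, even for independent Gaussian noise. Bartholomew \cite{Bar} derives the likelihood ratio test, which became the basic method of order restricted inference \cite{RWD}. Abelson and Tukey \cite{AT} find the maximin linear contrast, and Schaafsma and Smid \cite{SS} find the most stringent test in a related restricted class. Wei, Wainwright and Guntuboyina \cite{WWG} show that the detection boundary is $D(\lambda)\asymp\sqrt{\log n}$, and that the likelihood ratio test attains it up to constants. Han, Sen and Shen \cite{HSS} give normal approximations to the power of likelihood ratio tests under convex constraints.

For dependent noise, Brillinger \cite{Bri} uses the Abelson--Tukey contrast, Wu, Woodroofe and Mentz \cite{WWM} use a penalized isotonic regression, and Romano and Tirlea \cite{RT2} permute statistics of Mann--Kendall type. See \cite{RRS} for a survey of studentized permutation tests, and \cite{Song} for permutation methods in change-point analysis.

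To our knowledge, the limiting maximin power has not been found in any of these settings. Nor has it been decided whether the likelihood ratio test attains it. We settle both points, and answer the second question affirmatively. Over the trends with $D(\lambda)\ge\rho\sqrt{\log n}$, the limiting maximin power is
\begin{equation}\label{main}
\Phi(\kappa\II\rho-z_{1-\alpha}),\qquad
\kappa^2=\min_{x>0}\frac{2}{x^2}\int_0^x\frac{e^y-1}{y}\,dy ,
\end{equation}
where $\II$ is the Fisher information for location of the noise. This holds for ARMA processes with smooth innovations, and one permutation test attains it for all of them. In Gaussian white noise, the likelihood ratio test attains (\ref{main}) only with $1/\sqrt3$ in place of $\kappa$.

The reason for (\ref{main}) is as follows. Up to a constant, a monotone trend is a nonnegative combination of single steps. In a logistic time scale, the statistics that test for the individual steps form an Ornstein--Uhlenbeck process on an interval of length about $\log n$. A trend is hard to detect if it consists of order $\sqrt{\log n}$ faint steps scattered over this interval. The best test against such a staircase averages the likelihood ratios of the steps. The difficulty is that steps are far from orthogonal, so that a cluster of steps, or a smooth rise, might be harder to detect still. Lemma \ref{key} is a sharp inequality which rules this out.

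Several ingredients are borrowed. The pairing of a sparse prior with an averaged likelihood ratio is due to Ingster; see \cite{IS}. Exponential averages of change-point statistics are studied in \cite{AP}, and the time change is standard \cite{CH}. Our estimated scores extend the adaptive rank methods of H\'ajek \cite{Haj} and Beran \cite{Ber}. Our preliminary screen plays the part of the power enhancement component of \cite{FLY}.

Section \ref{prelim} sets out notation and the key inequality. Section \ref{gauss} treats Gaussian white noise. Section \ref{ts} constructs the permutation test and gives its level, power and optimality. All proofs are in the supplement which follows the conclusions.

\section{Preliminaries}\label{prelim}

Throughout, $\alpha\in(0,1)$ and $\rho>0$ are fixed, $L=\log n$, $\Phi$ is the standard Gaussian c.d.f., and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The class of alternatives is
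\[
\Lambda_n(\rho)=\{\lambda\in\rr^n:\ \lambda_1\le\dots\le\lambda_n,\ D(\lambda)\ge\rho\sqrt L\}.
\]
We write $\pp_\lambda$ and $\ee_\lambda$ for probability and expectation under (\ref{model}). The mixing coefficient $\alpha_X(j)$ is the supremum of $|\pp(A\cap B)-\pp(A)\pp(B)|$ over $A\in\sigma(X_i:i\le0)$ and $B\in\sigma(X_i:i\ge j)$.

The permutation distribution of a statistic $T_n$ with values in $(-\infty,\infty]$ is
\[
\hat R_n(x)=\frac1{n!}\sum_{\pi}1\{T_n(Y_{\pi(1)},\dots,Y_{\pi(n)})\le x\}.
\]
The permutation test rejects when $T_n$ exceeds the $1-\alpha$ quantile of $\hat R_n$. With the usual randomization at equality, it has rejection probability exactly $\alpha$ for exchangeable data.

\medskip
\noindent\emph{Steps.} For $1\le k<n$, let $\sigma_k^2=k(n-k)/n$. Let $e_k\in\rr^n$ have its first $k$ entries equal to $-\sigma_k/k$ and the others equal to $\sigma_k/(n-k)$. Then $C_k(y)=\langle e_k,y\rangle$ is the standardized difference between the means of $y$ after and up to time $k$. A direct calculation gives
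\begin{equation}\label{ou}
\langle e_k,e_l\rangle=e^{-|t_k-t_l|},\qquad t_k=\frac12\log\frac{k}{n-k}.
\end{equation}
On $W_0=[t_1,t_{n-1})$, define $C(y,t)=C_k(y)$ for $t_k\le t<t_{k+1}$.

For nondecreasing $\lambda$, we have $\lambda-\bar\lambda=\sum_km_ke_k$ with $m_k=\sigma_k(\lambda_{k+1}-\lambda_k)\ge0$. Put
\[
u_\lambda(t)=\sum_k m_ke^{-|t-t_k|},\qquad t\in\rr .
\]
By (\ref{ou}), $u_\lambda(t_k)=C_k(\lambda)$ and $D(\lambda)=\sum_km_ku_\lambda(t_k)$. Since $u_\lambda$ is convex between the $t_k$ and decays outside them, $\sup u_\lambda=\max_kC_k(\lambda)$.

\medskip
\noindent\emph{Constants.} Let $\Psi(x)=\int_0^x(e^y-1)y^{-1}dy$. Its power series shows that $2\Psi(x)/x^2$ is strictly convex on $(0,\infty)$ and tends to infinity at both ends. Denote the minimum by $\kappa^2$ and the minimizer by $b^2$, and put $v=2\Psi(b^2)=\kappa^2b^4$. Numerically,
\[
b\approx1.579,\qquad \kappa\approx1.336 .
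\]

\begin{lem}\label{key}
For every nondecreasing $\lambda\in\rr^n$,
\[
\int_\rr\big(e^{bu_\lambda(t)}-1\big)\,dt\ \ge\ \kappa^2b^2D(\lambda),
\]
with equality when $\lambda=be_k$. The inequality remains true if the integrand is replaced by $\min\{e^{bu_\lambda}-1,\,Ku_\lambda\}$, for any $K\ge\kappa^2b^2\sup u_\lambda$.
\end{lem}

In Gaussian white noise, $e^{bu_\lambda(t_k)}-1$ is the amount by which $\lambda$ raises the mean of the likelihood ratio for the step $be_k$. The lemma therefore says that no trend is less visible to these likelihood ratios, per unit of $D(\lambda)$, than an isolated step of norm $b$.

\section{Testing for monotone trend in Gaussian white noise}\label{gauss}

For $W\subset W_0$, let
\begin{equation}\label{An}
A_n(y;W)=\frac1{\sqrt{vL}}\int_W\Big(\exp\{bC(y,t)-b^2/2\}-1\Big)dt .
\end{equation}
Up to centering and scaling, $A_n(Y;W_0)$ is a sum of the terms $e^{bC_k(Y)}$ with weights roughly proportional to $1/(k(n-k))$. It can be computed in $O(n)$ operations.

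\begin{thm}\label{thmG}
Let the $X_i$ be i.i.d.\ $N(0,1)$.

\noindent(i) The test $\phi_n$ which rejects when $A_n(Y;W_0)>z_{1-\alpha}$ satisfies $\ee_0\phi_n\to\alpha$ and
\[
\inf_{\lambda\in\Lambda_n(\rho)}\ee_\lambda\phi_n\to\Phi(\kappa\rho-z_{1-\alpha}).
\]
\noindent(ii) Any tests $\phi_n'$ with $\limsup_n\ee_0\phi_n'\le\alpha$ satisfy
\[
\limsup_n\inf_{\lambda\in\Lambda_n(\rho)}\ee_\lambda\phi'_n\le\Phi(\kappa\rho-z_{1-\alpha}).
\]
\end{thm}

The optimal test does not depend on $\rho$. We next compare it with the classical procedures. Bartholomew's statistic $\bar\chi^2(Y)$ is the squared norm of the projection of $Y$ on the cone $\mathcal M$ of nondecreasing vectors with sum zero.

\begin{thm}\label{thmB}
Let the $X_i$ be i.i.d.\ $N(0,1)$.

\noindent(i) The infimum over $\Lambda_n(\rho)$ of the power of the level $\alpha$ test based on $\bar\chi^2$ tends to $\Phi(\rho/\sqrt3-z_{1-\alpha})$.

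\noindent(ii) For any unit vectors $c_n\in\rr^n$, the infimum over $\Lambda_n(\rho)$ of the power of the test which rejects when $\langle c_n,Y\rangle>z_{1-\alpha}$ is at most $\alpha+o(1)$.
\end{thm}

\begin{rem}
To guarantee a given limiting power, the likelihood ratio test needs $D(\lambda)$ to be $\sqrt3\,\kappa\approx2.31$ times as large as the optimal test does. Equivalently, it needs $2.31$ times as many replicates of the series, so its efficiency is $0.43$. Part (ii) covers both the least squares slope and the Abelson--Tukey contrast.
\end{rem}

\section{Testing for monotone trend in time series}\label{ts}

We now allow the noise to be dependent, heavy-tailed and of unknown law.

\subsection{The problem setting}

Let $\{X_i:i\in\mathbb Z\}$ be strictly stationary. We assume the following.

\begin{itemize}
\item[(A1)] $\alpha_X(j)=O(j^{-4})$.
\item[(A2)] The c.d.f.\ $F$ of $X_1$ has a positive Lipschitz density $f$, and $\ee\log(1+|X_1|)<\infty$.
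\end{itemize}

For $q\ge1$ and a bounded function $\psi:\rr^q\to\rr$ with bounded continuous gradient, write $\psi_i=\psi(X_i,\dots,X_{i+q-1})$, and let
\[
\theta(\psi)=\ee\sum_{l=1}^q\partial_l\psi(X_1,\dots,X_q),\qquad
\tau^2(\psi)=\sum_{j\in\mathbb Z}\cov(\psi_0,\psi_j).
\]
Thus $\theta(\psi)$ is the rate at which the mean of $\psi_i$ responds to a shift of the series. We define the Fisher information for location, $\II$, as the least constant such that $\theta(\psi)^2\le\II\,\tau^2(\psi)$ for all $q$ and $\psi$. It is positive, since $\theta(F)>0$. The last assumption takes the place of the usual requirement that a long-run variance be nonzero.

\begin{itemize}
\item[(A3)] $\II<\infty$.
\end{itemize}

\subsection{The test statistic}

The statistic is (\ref{An}), applied to estimated scores and preceded by a screen for gross trends. Let $\hat F$ be the empirical c.d.f.\ of the $Y_i$, and for $n\ge3$ set
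\[
Q=\lceil\sqrt{\log L}\,\rceil,\qquad R=(\log L)^2,\qquad W=\{t\in W_0:R\le|t|\le L/2-R\}.
\]

\noindent\emph{Scores.} Let $\omega_0=1$, and $\omega_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$. Let $\varphi$ be the vector-valued function on $[0,1]^Q$ whose coordinates are the products $\prod_{l=1}^Q\omega_{j_l}(x_l)$ with $0\le j_l\le Q$ and $j_1\ne0$. With indices read modulo $n$, put
\[
\eta_i(x)=\varphi\big(\hat F(Y_i+x),\dots,\hat F(Y_{i+Q-1}+x)\big),\qquad \eta_i=\eta_i(0).
\]
We estimate the response of these features to a shift by
\[
\hat\theta=n^{-3/4}\sum_{i=1}^n\big(\eta_i(n^{-1/4})-\eta_i\big).
\]
We estimate their long-run covariance by batch means. That is, take $\lfloor n/\ell\rfloor$ consecutive batches of length $\ell=\lfloor n^{1/4}\rfloor$, and let $\hat\Gamma$ be the average of $SS^T/\ell$, where $S$ is the sum of $\eta_i-\bar\eta$ over a batch. The scores are
\[
\hat\xi_i=\hat\gamma^T\eta_i,\qquad
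\hat\gamma=\hat c/(\hat c^T\hat\Gamma\hat c)^{1/2},\qquad
\hat c=(\hat\Gamma+L^{-1}I)^{-1}\hat\theta,
\]
with $\hat\gamma=0$ if the denominator vanishes.

\medskip
\noindent\emph{Screen.} Let $B_i=1\{Y_i>Y_{(\lceil n/2\rceil)}\}$ indicate that $Y_i$ exceeds the sample median. Let $\mathcal D$ be the set of $k$ with $\min(k,n-k)\in\{1,2,4,\dots\}$. Let $G_n$ be the event that at least one of the following holds:
\begin{equation}\label{screen}
\max_{k\in\mathcal D}C_k(B)>L^{1/5},\qquad
\#\{i:Y_i\le Y_1\}\le\frac n{\log L},\qquad
\#\{i:Y_i\ge Y_n\}\le\frac n{\log L}.
\end{equation}
The test statistic is
\[
T_n=\begin{cases}+\infty&\text{on }G_n,\\ A_n(\hat\xi;W)&\text{otherwise.}\end{cases}
\]
Let $\phi_n$ be the level $\alpha$ permutation test based on $T_n$. The scores and the screen are recomputed for each permutation.

\subsection{The limiting permutation distribution and power}

\begin{thm}\label{thmP}
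(i) If $Y_1,\dots,Y_n$ are exchangeable, then $\ee\phi_n=\alpha$.

\noindent(ii) Assume (A1)--(A3). Under $H_0$, $T_n\overset d\to N(0,1)$ and $\sup_x|\hat R_n(x)-\Phi(x)|\overset p\to0$. Hence the rejection probability tends to $\alpha$.

\noindent(iii) Assume (A1)--(A3). For every $\rho>0$,
\[
\liminf_n\inf_{\lambda\in\Lambda_n(\rho)}\ee_\lambda\phi_n\ge\Phi(\kappa\II\rho-z_{1-\alpha}).
\]
\end{thm}

To show that (iii) cannot be improved, we consider a causal, invertible ARMA process, written in autoregressive form as
\begin{equation}\label{arma}
\sum_{j\ge0}a_jX_{i-j}=\epsilon_i,\qquad a_0=1,\qquad a=\sum_{j\ge0}a_j\ne0 .
\end{equation}
The $\epsilon_i$ are i.i.d.\ with density $g$ and score $s=-g'/g$.

\begin{thm}\label{thmL}
In (\ref{arma}), suppose that $g$ is positive and Lipschitz, that $\sqrt g$ has two derivatives in $L^2(\rr)$, and that $\ee s(\epsilon_1)^4<\infty$ and $\ee|\epsilon_1|^\delta<\infty$ for some $\delta>0$. Then (A1)--(A3) hold, with $\II=a^2\,\ee s(\epsilon_1)^2$. Any tests $\phi_n'$ with $\limsup_n\ee_0\phi_n'\le\alpha$, which may depend on the law of $\{X_i\}$, satisfy
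\[
\limsup_n\inf_{\lambda\in\Lambda_n(\rho)}\ee_\lambda\phi_n'\le\Phi(\kappa\II\rho-z_{1-\alpha}).
\]
Thus the permutation test is asymptotically maximin for every such process and every $\rho$.
\end{thm}

\begin{example}[$AR(1)$ noise]
Let $X_i=rX_{i-1}+\epsilon_i$, with $|r|<1$. For standard Gaussian innovations, $\II=(1-r)^2$, the reciprocal of the long-run variance. For standard Cauchy innovations, $\II=(1-r)^2/2$. The same test is asymptotically maximin in both cases, although in the second the observations have no mean.
\end{example}

\begin{example}[A fixed monotone sequence]
By Theorem \ref{thmP}(iii), the test is consistent against any nondecreasing sequence $\lambda_1,\lambda_2,\dots$ for which $\sum_{i\le n}(\lambda_i-\bar\lambda)^2/\sqrt{\log n}\to\infty$. This includes the iterated exponential sequence in Example 4.1 of \cite{RT}. It also includes $\lambda_i=-i^{-1/2}$, for which the sum grows like $\log n$, while the mean of the standardized least squares slope stays bounded.
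\end{example}

\section{Conclusions}

The maximin power against monotone trend has the explicit limit (\ref{main}). Staircases of many faint steps are asymptotically least favorable, and an exponential average of step statistics is optimal. A permutation test reaches the same limit without knowledge of the marginal law or the dependence of the noise, and remains exact under exchangeability. In particular, permutation tests need no restriction on the growth of the trend.

These are first order results on the scale $\log n$. The tuning sequences were chosen for the proofs, and we make no claim about power at moderate sample sizes. Compared with \cite{RT}, we require much less of the tails, but we assume a smooth marginal density and a fixed polynomial mixing rate. Finally, the power guarantee holds for every process satisfying (A1)--(A3), whereas the matching bound on all tests is proved only for the ARMA processes of Theorem \ref{thmL}.

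\appendix
\renewcommand{\thesection}{S}
\section{Supplement: proofs}

The letters $c,C$ denote positive constants which do not depend on $n$ or $\lambda$. We write $x_n\lesssim y_n$ if $|x_n|\le L^Cy_n$ for large $n$, with probability tending to one if $x_n$ is random. A quantity is \emph{negligible} if it is $o_p(L^{-j})$ for every $j$. For example, $e^{-cR}$ and $n^{-c}$ are negligible, and so is a negligible quantity times one which is $\lesssim1$.

Since $\sigma_k^2=n/(4\cosh^2t_k)$, every $k$ for which $[t_k,t_{k+1})$ meets $W$ satisfies
\begin{equation}\label{win}
t_{k+1}-t_k\le Ce^{-2R},\qquad \|e_k\|_\infty\le\sigma_k^{-1}\le Ce^{-R},\qquad \|e_k\|_1=2\sigma_k\le C\sqrt n\,e^{-R}.
\end{equation}
We shall also use the following \emph{stability property}. If $C(y,t)$ is changed by $o_p(1/L)$ uniformly on $W$, then the exponential in (\ref{An}) is multiplied by $1+o_p(1/L)$. So $A_n(y;W)$ becomes $(1+o_p(1))A_n(y;W)+o_p(1)$.

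\subsection{The Gaussian model}

\begin{proof}[Proof of Lemma \ref{key}]
We may assume that $\lambda$ is not constant. Write $u=u_\lambda$ and $m=\sum_km_k\delta_{t_k}$. Then $u-u''=2m$ in the sense of distributions. Because the $m_k$ are nonnegative, $|u'|\le u$. For $y>0$, let
\[
r(y)=\min\{(e^{by}-1)/y,\,K\},\qquad h(y)=\frac1y\int_0^yr(x)\,dx .
\]
Since $r$ is nondecreasing, $h'\ge0$. Also $r=h+yh'$. Integrating by parts, we obtain
\[
\int u\,r(u)\,dt=\int\big(uh(u)+u^2h'(u)\big)dt
\ge\int\big(uh(u)+(u')^2h'(u)\big)dt=2\int h(u)\,dm .
\]
As $\int u\,dm=D(\lambda)$, it remains to show that $\int_0^yr\ge\kappa^2b^2y^2/2$ for $y\le\sup u$. Until $r$ reaches $K$, the left side equals $\Psi(by)$, and the bound is the definition of $\kappa$. After that point, the left side has derivative $K\ge\kappa^2b^2y$, so the bound persists.

This proves the truncated inequality, which implies the other. For $\lambda=be_k$, the untruncated integral is $2\Psi(b^2)=\kappa^2b^4$, and $D(\lambda)=b^2$.
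\end{proof}

\begin{lem}\label{lemG}
Let $Z$ be standard Gaussian in $\rr^n$.

\noindent(i) $A_n(Z;W)\overset d\to N(0,1)$, and $A_n(Z;W_0)-A_n(Z;W)\overset p\to0$.

\noindent(ii) Let $\lambda=\lambda^{(n)}$ be nondecreasing, with $\max_kC_k(\lambda)=O(L^{0.22})$ and $\liminf D(\lambda)/\sqrt L\ge\rho$. Then
\[
A_n(Z+\lambda;W)\ge A_n(Z;W)+\kappa\rho-o_p(1).
\]
\end{lem}

\begin{proof}
By (\ref{ou}), we may take $C_k(Z)=U(t_k)$, where $U$ is the centered Gaussian process with covariance $e^{-|t-t'|}$. Write $u=u_\lambda$. By (\ref{win}), the modulus of continuity of $U$, and $|u'|\le u$, both $C(Z,t)-U(t)$ and $C(\lambda,t)-u(t)$ are negligible uniformly on $W$. By stability, we may work with $U$ and $u$ there.

The process $E(t)=\exp\{bU(t)-b^2/2\}$ has mean one and covariance $\exp\{b^2e^{-|t-t'|}\}-1$. This covariance is nonnegative, and its integral over $t'$ is $v$. Hence
\begin{equation}\label{schur}
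\var\Big(\int E(t)H(t)\,dt\Big)\le v\int H(t)^2dt
\end{equation}
for deterministic $H$.

(i) The process $E$ is exponentially mixing and has all moments. So $(vL)^{-1/2}\int_{-L/2}^{L/2}(E-1)\,dt$ is asymptotically $N(0,1)$. By (\ref{schur}), deleting a set of length $4R$ does not change the limit. Similarly, the correlation of $C(Z,t)$ and $C(Z,t')$ is at most $Ce^{-|t-t'|}$ on $W_0$. Thus $A_n(Z;W_0\setminus W)$ has mean zero and variance $O(R/L)$.

(ii) Let $K=L^{0.23}$ and $H=\min\{e^{bu}-1,Ku\}$. The increase in the statistic due to $\lambda$ is at least $(vL)^{-1/2}\int_WEH\,dt$. Since $u$ decays exponentially outside $W_0$, we have $\int_{\rr\setminus W}H\le K(4R+2)\sup u=o(\sqrt L)$. Lemma \ref{key} therefore gives
\[
M:=\int_WH\,dt\ge(\kappa^2b^2\rho-o(1))\sqrt L .
\]
The integral $\int_WEH\,dt$ has mean $M$. By (\ref{schur}), its variance is at most $vK(\sup u)M=o(M^2)$. It thus equals $M(1+o_p(1))$, and the claim follows from $\sqrt v=\kappa b^2$.
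\end{proof}

\begin{proof}[Proof of Theorem \ref{thmG}]
Part (ii) is a special case of Theorem \ref{thmL}, proved below. Given (ii) and Lemma \ref{lemG}(i), it remains to bound the power from below along any sequence $\lambda\in\Lambda_n(\rho)$. By passing to subsequences, we need only consider two cases.

If $\max_kC_k(\lambda)\le L^{0.22}$, apply Lemma \ref{lemG}. Adding $\lambda$ can only increase the integrand on $W_0\setminus W$, since $C_k(\lambda)\ge0$.

Otherwise, $|u_\lambda'|\le u_\lambda$ implies that $C(\lambda,t)\ge cL^{0.22}$ on an interval $J\subset W_0$ of length one. By Jensen's inequality, $\int_Je^{bC(Z+\lambda,t)}dt\ge\exp\{bcL^{0.22}+O_p(1)\}$. The statistic then tends to infinity in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
(i) Under $H_0$, $\bar\chi^2$ is distributed as $\chi^2_{N-1}$ with a random number of degrees of freedom, where $N$ is a sum of independent Bernoulli$(1/j)$ variables, $1\le j\le n$ \cite[Chapter 2]{RWD}. Hence $(\bar\chi^2(Z)-L)/\sqrt{3L}\overset d\to N(0,1)$.

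We have $\bar\chi^2(y)=\max_{x\in\mathcal M}(2\langle y,x\rangle-|x|^2)$. Take $\lambda$ to be centered, and let $x$ be $\lambda$ plus the maximizer for $Z$. This gives
\[
\bar\chi^2(Z+\lambda)\ge\bar\chi^2(Z)+2\langle Z,\lambda\rangle+D(\lambda)=\bar\chi^2(Z)+D(\lambda)(1+o_p(1)),
\]
and hence the lower bound on the power.

For the upper bound, take $\lambda=(\rho\sqrt L)^{1/2}e_1$. Removing the constraint $x_1\le x_2$ from $\mathcal M$ gives
\[
\bar\chi^2(Z+\lambda)\le C_1(Z+\lambda)^2+\bar\chi^2(Z_2,\dots,Z_n),
\]
and the first term is $\rho\sqrt L(1+o_p(1))$.

(ii) By (\ref{ou}), the average of the $e_k$ with weights proportional to $t_{k+1}-t_k$ has norm $O(L^{-1/2})$. So $\langle c_n,e_k\rangle\le CL^{-1/2}$ for some $k$. Take $\lambda=(\rho\sqrt L)^{1/2}e_k$.
\end{proof}

\subsection{Mixing sequences}

\begin{lem}\label{lemM}
Assume (A1). Let $\xi_i$ be a function of $X_i,\dots,X_{i+q-1}$, which may depend on $i$, with $\ee\xi_i=0$ and $|\xi_i|\le M$.

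\noindent(i) For real $x_i$, $\var(\sum_ix_i\xi_i)\le CqM^2\sum_ix_i^2$ and $\ee\max_{k\le n}|\sum_{i\le k}x_i\xi_i|\le CLqM(\sum_ix_i^2)^{1/2}$.

\noindent(ii) $\|\max_{j\le\ell}|\xi_{i+1}+\dots+\xi_{i+j}|\|_6\le CqM\sqrt\ell$. Consequently, $\|C_k(\xi)\|_6\le CqM$, and $\max_k|C_k(\xi)|\lesssim qM$.

\noindent(iii) Let $F$ be continuous and $\bar F(x)=n^{-1}\sum_iF(x-\lambda_i)$. Then $\ee\|\hat F-\bar F\|_\infty\le CL/\sqrt n$.
\end{lem}

\begin{proof}
(i) The variance bound follows from the covariance inequality for bounded mixing variables. For the maximum, decompose $[1,k]$ into dyadic intervals, with at most one of each length. Then sum the variance bound over all intervals of a given length.

(ii) Splitting the indices by their residue modulo $q$ reduces the claim to $q=1$. For centered variables bounded by $M$, not necessarily stationary, the moment inequality in \cite[Theorem 2.2]{Rio} bounds the sixth moment of a sum of $\ell$ consecutive terms by
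\[
CM^6\Big\{\Big(\ell\sum_{j\ge0}\alpha_X(j)\Big)^3+\ell\sum_{0\le j<\ell}(j+1)^4\alpha_X(j)\Big\}\le CM^6\ell^3 .
\]
A bound of this form for all intervals implies the same bound for the maximal partial sum, with a larger constant \cite{Mor}. For the consequences, write $S_k=\sum_{i\le k}\xi_i$, so that
\begin{equation}\label{cusum}
C_k(\xi)=-(S_k-kS_n/n)/\sigma_k .
\end{equation}
Apply the maximal bound on dyadic ranges of $k\le n/2$, and symmetrically from the other end.

(iii) Partition $\rr$ into $2^j$ intervals of equal $\bar F$-measure. Attach independent random signs to the intervals, and apply (i) to the sign of the interval containing $Y_i$. Averaging over the signs shows that the variances of the interval counts sum to at most $Cn$. So the largest centered count has expected absolute value at most $C\sqrt n$. Sum this over $j\le\log_2n$, and use monotonicity within the smallest intervals.
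\end{proof}

The next lemma uses the blocking and coupling method of \cite{BP}.

\begin{lem}\label{lemC}
Assume (A1). For each $n$, let $\xi_i=\psi_n(X_i,\dots,X_{i+Q-1})$ have mean zero and long-run variance one, with $\sup|\psi_n|\lesssim1$. On an enlarged probability space there is a standard Gaussian $Z\in\rr^n$ such that $\sup_{t\in W}|C(\xi,t)-C(Z,t)|=o_p(1/L)$.
\end{lem}

\begin{proof}
Place a grid on each component of $W$, including its endpoints, with spacings between $\Delta/2$ and $\Delta$. Here $\Delta$ is a fixed negative power of $L$, to be chosen. If $k_0<k_1$ are the indices of adjacent grid points, then $k_1-k_0\le C\Delta\sigma_{k_0}^2$, and $\sigma_k/\sigma_{k_0}=1+O(\Delta)$ between them. By (\ref{cusum}) and Lemma \ref{lemM}(ii),
\[
\Big\|\max_{k_0\le k\le k_1}|C_k(\xi)-C_{k_0}(\xi)|\Big\|_6\le CQ\sup|\psi_n|\sqrt\Delta .
\]
The maximum over the $O(L/\Delta)$ cells therefore has norm at most $CQ\sup|\psi_n|L^{1/6}\Delta^{1/3}$. Choose $\Delta$ to make this $O(L^{-2})$. The same argument applies to $Z$. It thus suffices to construct the coupling at the grid points.

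The grid indices cut $\{1,\dots,n\}$ into $N\lesssim1$ blocks, each of length at least $c\Delta e^{2R}$. Consider a block of length $\ell$. Let $S$ be $\ell^{-1/2}$ times the sum of the $\xi_i$ in it, and let $\mathcal F$ be generated by the earlier $\xi_i$. Divide the block into $r=\lfloor\ell^{1/8}\rfloor$ nearly equal pieces, and delete the first $\lfloor\ell^{1/4}\rfloor$ terms of each. This changes $S$ by an amount $\lesssim\ell^{-1/8}$.

By mixing, the conditional characteristic function of the remaining sum is within $Cr\alpha_X(\lfloor\ell^{1/4}\rfloor-Q)$, in $L^1$, of the product of the characteristic functions of the pieces. The variances of the normalized pieces sum to one up to a negligible error. Their third absolute moments sum to $\lesssim r^{-1/2}$, by Lemma \ref{lemM}(ii). Taylor expansion now gives
\[
\ee\big|\ee[e^{ixS}\mid\mathcal F]-e^{-x^2/2}\big|\le\min\{C|x|,\ \varepsilon_n(1+|x|)^3\},
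\]
where $\varepsilon_n$ is negligible and the same for all blocks. (The first bound uses $\ee S^2\le C$.) By Esseen's smoothing inequality with cutoff $\varepsilon_n^{-1/6}$, the quantity $\sup_x|\pp(S\le x\mid\mathcal F)-\Phi(x)|$ has negligible expectation, uniformly over the blocks.

Apply the randomized conditional probability transform to the normalized block sums $S^{(1)},\dots,S^{(N)}$ in turn. This yields independent uniform variables $V_j$ for which $\max_j|V_j-\Phi(S^{(j)})|$ is negligible. With probability tending to one, all $V_j$ are at least $1/(NL)$ away from $0$ and $1$, and near such points the derivative of $\Phi^{-1}$ is $\lesssim1$. So $\max_j|\Phi^{-1}(V_j)-S^{(j)}|$ is negligible.

Choose a standard Gaussian $Z$ whose normalized block sums are the $\Phi^{-1}(V_j)$. At a grid index, $e_k$ is a unit vector which is constant on blocks. The Cauchy--Schwarz inequality completes the proof.
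\end{proof}

\subsection{The permutation test}

The statistic $T_n$ is unchanged when a constant is added to all observations. Call a sequence of nondecreasing vectors $\lambda$ \emph{moderate} if, after adding a constant to each,
\begin{equation}\label{mod}
|\lambda_i|\le L^{0.22}\min(i,n+1-i)^{-1/2}\qquad\text{for all }i .
\end{equation}
This implies that $\max_kC_k(\lambda)=O(L^{0.22})$ and $\sum_i\lambda_i^2\lesssim1$.

\begin{lem}\label{lemS}
(i) The fraction of permutations of the data for which $G_n$ occurs tends to zero, uniformly over all data sets.

\noindent(ii) Assume (A1) and (A2). Every sequence of nondecreasing vectors $\lambda$, with $n\to\infty$, has a subsequence which is moderate or along which $\pp_\lambda(G_n)\to1$. Under $H_0$, $\pp(G_n)\to0$.
\end{lem}

\begin{proof}
(i) By Hoeffding's inequality for sampling without replacement, the first event in (\ref{screen}) has permutation probability at most $CL\exp(-L^{2/5})$. Each of the others has permutation probability at most $1/\log L$.

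(ii) Add constants to $X$ and $\lambda$ so that $F(0)=\bar F(0)=1/2$. Let $B_i^0=1\{Y_i>0\}$ and $p_i=\ee B_i^0-1/2$. The $p_i$ are nondecreasing and sum to zero, and $|p_i|\ge c\min(|\lambda_i|,1)$ by (A2). By (\ref{cusum}), for $k\le n/2$,
\begin{equation}\label{pbound}
-\sqrt k\,p_j\le C_k(p)\quad(j\ge k),\qquad \sqrt k\,p_j\le C_{n-k}(p)\quad(j\le n+1-k).
\end{equation}
Lemma \ref{lemM}(ii) gives $\max_{k\in\mathcal D}|C_k(B^0)-C_k(p)|=O_p(L^{1/6})$.

We now compare $B$ with $B^0$. Let $J$ be the interval on which $|\bar F-1/2|\le R/\sqrt n$. By Chebyshev's inequality, $J$ contains the sample median with probability tending to one. In that case $|B_i-B_i^0|\le1\{Y_i\in J\}$. The expected number of $Y_i$ in $J$ is $2R\sqrt n$. Let $k_0$ be the power of two in $(n/8,n/4]$. It follows that $C_k(B)-C_k(B^0)=O_p(R)$ for $k=k_0$ and $k=n-k_0$.

Pass to subsequences as needed. If $C_k(p)>2L^{1/5}$ for one of these two values of $k$, then $\pp_\lambda(G_n)\to1$. Otherwise, (\ref{pbound}) shows that $\lambda_j\to0$ uniformly for $k_0\le j\le n-k_0$. The density of $\bar F$ is then bounded below on $[-1,1]$. So $J$ has length $O(R/\sqrt n)$, and $\pp(Y_i\in J)\le CR/\sqrt n$ for every $i$. Since $\sum_{k\in\mathcal D}\|e_k\|_1\le C\sqrt n$, we get $\max_{k\in\mathcal D}|C_k(B)-C_k(B^0)|=O_p(R)$. Therefore
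\begin{equation}\label{Bp}
\max_{k\in\mathcal D}|C_k(B)-C_k(p)|=o_p(L^{1/5}).
\end{equation}

If $\max_{k\in\mathcal D}C_k(p)>2L^{1/5}$, then again $\pp_\lambda(G_n)\to1$. Otherwise, (\ref{pbound}) gives
\begin{equation}\label{trunc}
\min(|\lambda_i|,1)\le CL^{1/5}\min(i,n+1-i)^{-1/2}.
\end{equation}
If $\max_i|\lambda_i|\le L^{0.01}$, this implies (\ref{mod}). If not, suppose that $\lambda_1<-L^{0.01}$; the case $\lambda_n>L^{0.01}$ is symmetric. Then $Y_1<-L^{0.01}/2$ with probability tending to one. By (\ref{trunc}) and the logarithmic moment in (A2),
\[
\ee\hat F(-L^{0.01}/2)\le F(1-L^{0.01}/2)+CL^{2/5}/n=o(1/\log L).
\]
So the second event in (\ref{screen}) occurs with probability tending to one.

Under $H_0$, (\ref{Bp}) holds with $p=0$. Also, $F(Y_1)$ and $F(Y_n)$ are uniform and $\|\hat F-F\|_\infty\overset p\to0$. Hence $\pp(G_n)\to0$.
\end{proof}

\begin{lem}\label{lemA}
Assume (A1)--(A3), and let $\lambda$ be moderate.

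\noindent(i) There are constants $\beta_n\to\sqrt\II$ and, on an enlarged space, a standard Gaussian $Z\in\rr^n$ such that $\sup_{t\in W}|C(\hat\xi,t)-C(Z+\beta_n\lambda,t)|=o_p(1/L)$.

\noindent(ii) $\sup_x|\hat R_n(x)-\Phi(x)|\overset p\to0$.
\end{lem}

\begin{proof}
We may assume (\ref{mod}). Let $\psi(x_1,\dots,x_Q)=\varphi(F(x_1),\dots,F(x_Q))$ and $\eta_i^0=\psi(X_i,\dots,X_{i+Q-1})$. The dimension of $\psi$, the suprema of $\psi$ and its gradient, and the Lipschitz constant of its gradient are all $\lesssim1$. Let $\theta$ be the vector obtained by applying $\theta(\cdot)$ to the coordinates of $\psi$, and let $\Gamma$ be the long-run covariance matrix of $\{\eta_i^0\}$. Put
\[
c_*=(\Gamma+L^{-1}I)^{-1}\theta,\qquad \gamma=c_*/(c_*^T\Gamma c_*)^{1/2},\qquad\beta_n=\gamma^T\theta .
\]

\emph{Step 1: the population scores are efficient.} We have
\[
c_*^T\theta=\max_{x\ne0}\frac{(x^T\theta)^2}{x^T\Gamma x+|x|^2/L}\le\II ,
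\]
and we claim that the left side tends to $\II$. For fixed $q$, the functionals $\theta(\cdot)$ and $\tau^2(\cdot)$ are continuous under bounded pointwise convergence of a function and its gradient. So it is enough, in the definition of $\II$, to use compactly supported functions. Since $f$ is positive and continuous, such a function is a $C^1$ function of $F(x_1),\dots,F(x_q)$ with compact support in $(0,1)^q$. By Fej\'er's theorem, the latter is a limit in $C^1$ of cosine polynomials.

Shifting one term of such a polynomial in time changes neither $\theta(\cdot)$ nor $\tau^2(\cdot)$. We may therefore drop the constant term and take the first frequency of every other term to be nonzero. The result equals $x^T\psi$ for large $n$, with $|x|$ fixed. This proves the claim.

Now $(c_*^T\theta)^2/\II\le c_*^T\Gamma c_*\le c_*^T\theta$. Hence $c_*^T\Gamma c_*\to\II$, $\beta_n\to\sqrt\II$ and $|\gamma|\lesssim1$.

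\emph{Step 2: $\hat\gamma-\gamma$ is negligible.} Lemma \ref{lemM}(iii) and (\ref{mod}) give
\begin{equation}\label{ecdf}
\|\hat F-F\|_\infty\lesssim n^{-1/2}.
\end{equation}
In $\hat\theta$, successively replace $\hat F$ by $F$, $Y$ by $X$, the average by its expectation, and the difference quotient by the derivative. Each replacement costs $\lesssim n^{-1/4}$, as do the fewer than $Q$ terms whose indices wrap around. So $\hat\theta-\theta$ is negligible.

Next, $\sum_i|\eta_i-\eta_i^0|^2\lesssim1$. For a unit vector $x$, $(x^T\hat\Gamma x)^{1/2}$ is a seminorm of the sequence $(x^T\eta_i)$, bounded by $Cn^{-3/8}$ times its Euclidean norm. We may thus replace $\eta_i-\bar\eta$ in $\hat\Gamma$ by $\eta_i^0-\ee\eta_i^0$, at negligible cost. The resulting estimator has bias $\lesssim n^{-1/4}$. Its summands have third moments $\lesssim1$ by Lemma \ref{lemM}(ii), and $\sum_j\alpha_X(j)^{1/3}<\infty$. By the covariance inequality, its entries have variance $\lesssim n^{-3/4}$. So $\hat\Gamma-\Gamma$ is negligible. Both matrix inverses have norm at most $L$, so $\hat c-c_*$ is negligible. By Step 1, so is $\hat\gamma-\gamma$.

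\emph{Step 3: linearization.} Let $\zeta_i=\sum_l\partial_l\psi(X_i,\dots,X_{i+Q-1})$, which has mean $\theta$. Taylor expansion gives
\[
\eta_i=\eta_i^0+\lambda_i\theta+\lambda_i(\zeta_i-\theta)+r_i+r_i',\qquad
\max_i|r_i|\lesssim n^{-1/2},\qquad\sum_i|r_i'|\lesssim1 .
\]
Here $r_i$ comes from (\ref{ecdf}). The term $r_i'$ collects the quadratic remainder, the wrapped terms, and the error from replacing $\lambda_{i+l}$ by $\lambda_i$. For the last of these, we use $\sum_i|\lambda_{i+l}-\lambda_i|\le l(\lambda_n-\lambda_1)$.

The partial sums of $\lambda_i(\zeta_i-\theta)$ are uniformly $\lesssim1$, by Lemma \ref{lemM}(i). So (\ref{win}) and (\ref{cusum}) show that the last three terms of the expansion contribute negligibly to $C(\eta,t)$, uniformly on $W$. Also, $\max_k|C_k(\eta^0)|\lesssim1$ by Lemma \ref{lemM}(ii), so Step 2 allows us to replace $\hat\gamma$ by $\gamma$. Thus, with $\xi_i=\gamma^T(\eta_i^0-\ee\eta_i^0)$, the difference $C(\hat\xi,t)-C(\xi+\beta_n\lambda,t)$ is negligible uniformly on $W$. Lemma \ref{lemC} now gives (i).

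\emph{Step 4: the permutation distribution.} The coordinate of $\hat\theta$ with frequencies $(1,0,\dots,0)$ is invariant under permutations. By Step 2, it converges in probability to $-\sqrt2\pi\int\sin(\pi F)f^2\ne0$. It therefore suffices to prove that $\hat R_n\to\Phi$ along any fixed sequence of data sets for which this coordinate is bounded away from zero and (\ref{ecdf}) holds.

Generate the random permutation by placing at position $i$ the order statistic whose rank is that of $V_i$, where the $V_i$ are i.i.d.\ uniform. We mark quantities computed from the permuted data with an asterisk. By (\ref{ecdf}), the jumps of $\hat F$ are $\lesssim n^{-1/2}$. Hence $\max_i|\hat F(Y_i^*)-V_i|\lesssim n^{-1/2}$. Apart from the wrapped terms, $\eta_i^*$ is therefore within $\lesssim n^{-1/2}$ of $\varphi(V_i,\dots,V_{i+Q-1})$, uniformly in $i$.

Because $j_1\ne0$, the latter vectors have mean zero and identity covariance, and are uncorrelated at all nonzero lags. As in Step 2, $\hat\Gamma^*-I$ is negligible.

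A transposition changes $\hat\theta^*$ by $\lesssim n^{-3/4}$. The same bound holds for the increments of the martingale obtained by revealing the permutation one position at a time. So $|\hat\theta^*-\theta^\circ|\lesssim n^{-1/4}$, where $\theta^\circ$ is the permutation mean. The invariant coordinate ensures that $|\theta^\circ|\ge c$. It follows that $\hat\gamma^*-\theta^\circ/|\theta^\circ|$ is negligible.

Now argue as in Step 3 with $\lambda=0$, applying Lemma \ref{lemC} to the sequence $\{V_i\}$. Stability and Lemma \ref{lemG}(i) give $A_n(\hat\xi^*;W)\overset d\to N(0,1)$. By Lemma \ref{lemS}(i), $T_n^*$ has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmP}]
Part (i) holds for every permutation test. A constant $\lambda$ is moderate, so (ii) follows from Lemmas \ref{lemG}(i), \ref{lemS} and \ref{lemA}, together with stability.

For (iii), take any sequence $\lambda\in\Lambda_n(\rho)$, and pass to a subsequence as in Lemma \ref{lemS}(ii). Suppose first that $\pp_\lambda(G_n)\to1$. Then $T_n=\infty$ with probability tending to one. By Lemma \ref{lemS}(i), the critical value is finite for large $n$, whatever the data. So the power tends to one.

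Suppose instead that $\lambda$ is moderate. Lemmas \ref{lemA}(i) and \ref{lemG}(ii) give
\[
T_n\ge A_n(\hat\xi;W)\ge A_n(Z;W)+\kappa\II\rho-o_p(1),
\]
and the critical value tends to $z_{1-\alpha}$ in probability by Lemma \ref{lemA}(ii). This proves (iii). The same argument shows that, for every real $x$,
\begin{equation}\label{dom}
\liminf_n\inf_{\lambda\in\Lambda_n(\rho)}\pp_\lambda(T_n>x)\ge\Phi(\kappa\II\rho-x),
\end{equation}
which we use below.
\end{proof}

\subsection{Proof of Theorem \ref{thmL}}

\emph{Step 1: the assumptions and the information.} A causal, invertible ARMA process is geometrically mixing if its innovations have a finite moment of some positive order and $\int|g(x-d)-g(x)|dx\le C|d|$ \cite{PT}. The latter condition follows from $I_g:=\ee s(\epsilon_1)^2<\infty$. This gives (A1). Since $X_i$ is the sum of $\epsilon_i$ and an independent variable, and has a moment of positive order, (A2) holds.

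Adding $t$ to $X_1,\dots,X_{N+q}$ shifts $\epsilon_i$ by $t\sum_{j<i}a_j$, for $1\le i\le N+q$. The Fisher information about $t$ in the process up to time $N+q$ is thus $Na^2I_g(1+o(1))$. Applying the Cram\'er--Rao inequality to $\sum_{i=1}^N\psi_i$ and letting $N\to\infty$ gives $\theta(\psi)^2\le a^2I_g\,\tau^2(\psi)$. So (A3) holds, with $\II\le a^2I_g$.

Conversely, let $\chi$ be smooth with compact support, and take $\psi^{(q)}=\chi(\sum_{j<q}a_jx_{q-j})$. The $a_j$ decay geometrically, so $\ee|\psi_1^{(q)}-\chi(\epsilon_q)|$ does too. Use this for covariances at lags up to $2q$, and mixing for the others. We find that $\tau^2(\psi^{(q)})\to\var\chi(\epsilon_1)$. Also, $\theta(\psi^{(q)})\to a\,\ee\chi'(\epsilon_1)=a\cov(\chi(\epsilon_1),s(\epsilon_1))$. Letting $\chi$ approach $s$ in $L^2(g)$ shows that $\II=a^2I_g$.

\medskip
\emph{Step 2: the prior.} Fix $\rho'>\rho$, and put $\mu=\kappa\II\rho'$. Choose $N\sim L^{3/4}$ intervals in $W$, each of length $L^{1/4}$, separated by gaps of length at least $R$. Select each interval independently with probability $\varepsilon$, where $N\varepsilon=\II\rho'\sqrt L/b^2$. In each selected interval draw a uniform point $t$, and let $k$ be the index with $t\in[t_k,t_{k+1})$. Let $\lambda$ be the sum of the corresponding vectors $b\,\II^{-1/2}e_k$.

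Then $\lambda$ is nondecreasing. By (\ref{ou}) and (\ref{win}), $|\lambda|^2\le CL^{3/4}$ and $\max_i|\lambda_i|$ is negligible, uniformly over the prior. Moreover, $D(\lambda)/\sqrt L\overset p\to\rho'$. In particular, $\lambda\in\Lambda_n(\rho)$ with probability tending to one.

\medskip
\emph{Step 3: an approximating model.} We may allow the tests to use $\{X_i:i\le0\}$ as well. The data are then equivalent to this past, together with the independent variables $\epsilon_i+d_i$, $1\le i\le n$, where $d_i=\sum_{j<i}a_j\lambda_{i-j}$. Since $\lambda$ is monotone,
\[
|d-a\lambda|\le C\max_i|\lambda_i|\sum_jj|a_j| ,
\]
which is negligible.

Let $s_n$ be $s$ truncated at $\pm L$ and then centered. Then $\ee s_n(\epsilon_1)^2\le I_g$ and $\|s-s_n\|_{L^2(g)}\le C/L$. For $|x|\le1/(4L)$, the function $g(1+xs_n)$ is a density. Both its square root and that of $g(\cdot-x)$ are within $C|x|(|x|+1/L)$ of $\sqrt g\,(1+xs/2)$ in $L^2(\rr)$, by the assumptions on $s$ and $\sqrt g$.

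Let $\tilde\pp_\lambda$ have density $\prod_{i=1}^n(1+a\lambda_is_n(\epsilon_i))$ with respect to $\pp_0$. The squared Hellinger distance between $\pp_\lambda$ and $\tilde\pp_\lambda$ is at most $C|d-a\lambda|^2+C|\lambda|^2/L^2$. This tends to zero uniformly over the prior, so we may replace $\pp_\lambda$ by $\tilde\pp_\lambda$. Let $\mathcal L_n$ be the density, with respect to $\pp_0$, of the mixture of the $\tilde\pp_\lambda$ over the prior.

\medskip
\emph{Step 4: the second moment.} Let $\lambda'$ be an independent copy of $\lambda$. Since $\langle\lambda,\lambda'\rangle\ge0$,
\[
\ee_0\mathcal L_n^2=\ee\prod_i\big(1+a^2\lambda_i\lambda_i'\,\ee s_n(\epsilon_1)^2\big)\le\ee\exp\{\II\langle\lambda,\lambda'\rangle\}.
\]
Up to a uniformly negligible error, $\II\langle\lambda,\lambda'\rangle$ is the sum of $b^2e^{-|t-t'|}$ over the intervals selected by both copies. The intervals are independent, and $\int_\rr(\exp\{b^2e^{-|t|}\}-1)dt=v$. Hence
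\begin{equation}\label{second}
\ee_0\mathcal L_n^2\le(1+o(1))\big(1+\varepsilon^2vL^{-1/4}\big)^N\to\exp\{v\II^2\rho'^2/b^4\}=e^{\mu^2}.
\end{equation}

\medskip
\emph{Step 5: the limiting likelihood ratio.} Under $\pp_0$, let $(T,\mathcal L)$ be any subsequential weak limit of $(T_n,\mathcal L_n)$. By Theorem \ref{thmP}(ii), $T\sim N(0,1)$. By (\ref{second}), the $\mathcal L_n$ are uniformly integrable, $\ee\mathcal L=1$, and $\ee\mathcal L^2\le e^{\mu^2}$.

Apply (\ref{dom}) with each value below $\rho'$ in place of $\rho$. This gives $\ee[\mathcal L\,1\{T>x\}]\ge\Phi(\mu-x)$ for all $x$. In other words, under the measure with density $\mathcal L$, $T$ is stochastically at least as large as $N(\mu,1)$. Therefore $\ee[\mathcal Le^{\mu T-\mu^2/2}]\ge e^{\mu^2}$, and
\[
\ee\big(\mathcal L-e^{\mu T-\mu^2/2}\big)^2\le e^{\mu^2}-2e^{\mu^2}+e^{\mu^2}=0 .
\]
So $\mathcal L_n$ converges in distribution to $\mathcal L=e^{\mu T-\mu^2/2}$.

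Finally, let $w=\exp\{\mu z_{1-\alpha}-\mu^2/2\}$. Since $\phi_n'\mathcal L_n\le w\phi_n'+(\mathcal L_n-w)^+$,
\[
\limsup_n\inf_{\lambda\in\Lambda_n(\rho)}\ee_\lambda\phi_n'\le\limsup_n\ee_0[\phi_n'\mathcal L_n]\le w\alpha+\ee(\mathcal L-w)^+=\Phi(\mu-z_{1-\alpha}).
\]
Letting $\rho'\downarrow\rho$ completes the proof. \qed

\end{document}
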